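# Sharp Limits on Predicting Out-of-Distribution Accuracy by Thresholding, in a Model with Independent Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

Average Thresholded Confidence (ATC; Garg et al., 2022) predicts a classifier's accuracy under distribution shift by counting the unlabeled examples whose score exceeds a threshold. We determine how much any redesign of the score can achieve in a $k$-class model with uniform labels and independent logits, in which wrong-class logits keep a fixed continuous distribution and the true-class logit shifts. Accuracy is identifiable in this model. Nevertheless, along an explicit family of shifts, the slope of expected prediction against true accuracy is at most
$$\kappa_k=\Gamma\big(\tfrac{k}{k-1}\big)^{k-1}$$
for every score, temperature and threshold fitted on the source. This slope is $1$ for two classes and $\pi/4$ for three, and it decreases to $e^{-\gamma}\approx0.561$, where $\gamma$ is Euler's constant. The bound is sharp. We construct a score from the wrong-class distribution for which the fraction of examples below a fixed threshold is exactly $\kappa_k$ times the error, on every target in the model. We also find the exact minimax bias of per-example methods over targets with monotone likelihood ratio, for every $k$. It tends to $19.1$ percentage points.

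## 1 Introduction

A deployed classifier usually has to be evaluated without labels from the domain where it runs. Garg et al. (2022) proposed ATC for this task. The method fits a threshold on a confidence score using labeled source data, and reports the fraction of target examples that clear it. On many benchmarks, its predictions lie close to the diagonal when plotted against true accuracy.

Two theoretical results accompany the method. The first says that no estimator can succeed when the observable distributions fail to identify the accuracy. The second says that ATC is consistent in a binary toy model. The authors also observe that ATC becomes biased when the class-conditional distribution of the predictive feature moves, and they leave a multi-class theory to future work. Later papers have changed the score, the calibration and the threshold (Li et al., 2022; Lu et al., 2023; Maaz et al., 2023; Flühmann et al., 2026).

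Two questions arise: (i) when accuracy is identifiable, does *some* score put ATC on the diagonal? and (ii) if not, how close can the best score come? We answer both exactly in a multi-class model where the distribution of the predictive feature moves. Labels are uniform and logits are independent given the label. The wrong-class logits have a distribution $F$ shared by all domains, while the distribution of the true-class logit changes.

First, we show that the answer to (i) is no as soon as there are three classes (Theorem 1). When the proportions of two explicit subpopulations vary, ATC registers at most a fraction $\kappa_k$ of the change in accuracy. This holds at every sample size, even though the classifier is Bayes optimal on all the domains involved. It also holds for every baseline in the main comparison of Garg et al., and for the optimal transport estimator COT of Lu et al. (2023).

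Second, we show that the slope $\kappa_k$ is attained, and that an essentially unique per-example rule attains it (Theorem 2). This rule is a hard threshold on a new score. Its response to accuracy is exactly linear over the whole model, so rescaling it removes all bias. If $F$ is estimated from source data, the error decays at the parametric rate, with constants that do not depend on $k$ (Proposition 1).

Finally, we answer (ii) by computing the minimax bias for every $k$, over targets with monotone likelihood ratio (Theorem 3). All results are theorems about this model. They do not assert that the logits of a trained network follow it.

## 2 Prior Work

**Predicting accuracy from confidence.** Besides ATC, standard estimators include average confidence (AC), difference of confidences (DOC; Guillory et al., 2021), binned importance re-weighting (IM; Chen et al., 2021), and agreement with a second model (GDE; Jiang et al., 2022). Kivimäki et al. (2025) analyze AC when the model is calibrated on the target. Maaz et al. (2023) show that common scores give identical ATC estimates for two classes. Li et al. (2022) and Flühmann et al. (2026) fit thresholds and calibration maps per class. Lu et al. (2023) transport softmax outputs to the source label distribution. These works study particular rules, whereas we optimize over all scores at once.

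**Impossibility and identifiability.** The impossibility results of Ben-David et al. (2010) and Garg et al. (2022) use scenarios that cannot be told apart without target labels. So does the recent result of Dey et al. (2026) on adapting confidence scores. Such arguments do not apply once the quantity of interest is identifiable. Conversely, distributional or conditional independence assumptions permit risk estimation without labels (Donmez et al., 2010; Balasubramanian et al., 2011; Steinhardt & Liang, 2016), and our model is an assumption of this kind. To our knowledge, no earlier work gives a sharp bound over all scores in a model where accuracy is identifiable.

**Borrowed ideas.** The model and its accuracy formula come from forced-choice signal detection (Green & Swets, 1966). Zheng et al. (2018) use the formula to extrapolate accuracy in $k$. Dividing a count by its response slope is the adjusted count of Forman (2005). Our notion of stability is a finite-sample form of gross-error sensitivity, and the optimality of a likelihood-ratio threshold parallels the most B-robust estimators of Hampel et al. (1986). Gutmann et al. (1991) study which marginals a $[0,1]$-valued function can have, and Section 5 solves a quantitative problem of that type. The limit $e^{-\gamma}$ is the familiar value of the Dickman density on $[0,1]$ (see Lagarias, 2013).

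## 3 Problem Setup

**Notation.** Fix $k\ge2$ and a continuous distribution function $F$. A domain is specified by a distribution $G$ on $\mathbb R$. The label $y$ is uniform on $\{1,\dots,k\}$. Given $y$, the input $x\in\mathbb R^k$ has independent coordinates, with
$$x_y\sim G,\qquad x_j\sim F\quad(j\ne y).$$
The classifier uses $x$ as its logits and predicts $\arg\max_jx_j$. We write $P_G$ for the distribution of $x$, and set
$$u_j=F(x_j),\qquad v_j=u_j^{k-1}.$$
The accuracy is $\operatorname{acc}(G)=\mathbb E[v_y]=\int F^{k-1}dG$.

Let $\mathcal G$ be the convex set of distributions $dG=\ell(F)\,dF$, where $\ell$ is a nondecreasing probability density on $(0,1)$. These are the domains with monotone likelihood ratio. For $G\in\mathcal G$,
$$\frac{dP_G}{dP_F}(x)=\frac1k\sum_{j=1}^k\ell(u_j).\tag{1}$$
The posterior probability of class $j$ is proportional to $\ell(u_j)$, so the classifier is Bayes optimal throughout $\mathcal G$.

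**Estimators.** Fix any source domain. An estimator is an integrable statistic $T(x^1,\dots,x^m;\xi)$ of $m$ i.i.d. unlabeled target inputs. The variable $\xi$ collects the labeled source sample and any other randomness. It is independent of the target sample, and its law does not depend on the target. The estimator may know $F$ and the source distribution exactly. For a target $G$, define
$$\operatorname{pred}(G)=\mathbb E[T],\qquad \operatorname{bias}(G)=\operatorname{pred}(G)-\operatorname{acc}(G).$$
The mean absolute error is at least $|\operatorname{bias}(G)|$. We consider two classes of estimators.

- $T$ is **pointwise** if $T=\frac1m\sum_ig_\xi(x^i)$, where $g_\xi:\mathbb R^k\to[0,1]$.
- $T$ is **$w$-stable** if replacing one target input always changes $T$ by at most $w/m$.

ATC is pointwise for every score, calibration map and threshold fitted on the source, including class-specific ones. AC, IM and GDE are also pointwise. Every pointwise estimator is $1$-stable, and so is DOC, which adds a source-dependent constant to AC. COT is $1$-stable because replacing an input moves mass $1/m$ and its transport costs lie in $[0,1]$. Applying a linear map of slope $a$ to any of these gives an $|a|$-stable estimator. Methods that refit their score on the target sample need not belong to either class.

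### 3.1 Accuracy Estimation: An Impossibility Result Despite Identifiability

Consider two subpopulations. In the first, $G=F$, so the true class has no advantage. In the second, $G=F^k$, so the true logit is distributed as the largest of $k$ draws from $F$. Both lie in $\mathcal G$, and their accuracies differ by
$$\Delta_k=\frac{k}{2k-1}-\frac1k>0.$$
Mix them with an arbitrary background $H\in\mathcal G$. For fixed $\eta\in(0,1]$, let
$$G_p=(1-\eta)H+\eta\big(pF^k+(1-p)F\big),\qquad p\in[0,1].\tag{2}$$
As in the toy model of Garg et al., only the proportions of two groups change. The background lets all these domains have accuracy as close to one as desired. If the source is $G_{1/2}$, the joint density ratio of target to source never exceeds $2$.

**Theorem 1.** *Let $\kappa_k=\Gamma(k/(k-1))^{k-1}$. For every $m$, every $w$-stable estimator, and all $p,p'\in[0,1]$,*
$$|\operatorname{pred}(G_p)-\operatorname{pred}(G_{p'})|\le w\,\kappa_k\,|\operatorname{acc}(G_p)-\operatorname{acc}(G_{p'})|.$$
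*The sequence $\kappa_k$ decreases strictly from $\kappa_2=1$ to the limit $e^{-\gamma}$.*

Suppose that a version of ATC is unbiased on the source $G_p$. Theorem 1 says that on every harder target $G_{p'}$, it overestimates accuracy by at least $1-\kappa_k$ times the true drop. For a thousand classes, it misses more than $43\%$ of the drop. Proofs for this section are in Appendix A.

**Example 1.** Let $F(z)=\exp(-e^{-z})$, and add a signal $\mu\ge0$ to the true logit. This is the multinomial logit model, and $G=F^{\alpha}$ with $\alpha=e^\mu$. The two subpopulations correspond to $\mu=0$ and $\mu=\log k$. For $k=1000$, removing the signal lowers accuracy from $50.0\%$ to $0.1\%$. Any $1$-stable estimator that is unbiased before the shift still reports at least $21.9\%$, in expectation, after it.

Restricting to a narrow range of signal strengths does not restore exactness.

**Corollary 1.** *Let $k\ge3$, and let $I\subset[0,\infty)$ be an interval of positive length.*

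*(a) In Example 1, no $w$-stable estimator with $w<1/\kappa_k$ is unbiased for all $\mu\in I$.*

*(b) If $F=\mathcal N(0,1)$ and $G=\mathcal N(\mu,1)$, no pointwise estimator is unbiased for all $\mu\in I$.*

## 4 Predicting Accuracy with a Rescaled Count

We now give a score that meets the bound. The number $v_j$ is the probability that logit $j$ would beat $k-1$ fresh wrong-class logits. Our score is the sum of these probabilities, and our threshold is one:
$$s(x)=\sum_{j=1}^kF(x_j)^{k-1},\qquad T^\star=1-\frac1{\kappa_km}\sum_{i=1}^m\mathbb I\big[s(x^i)\le1\big].\tag{3}$$

**Theorem 2.** *For every $k\ge2$ and $m\ge1$, the following hold.*

*(a) For every distribution $G$, whether or not it lies in $\mathcal G$,*
$$P_G\big(s(x)\le1\big)=\kappa_k\big(1-\operatorname{acc}(G)\big).$$
*In particular, $T^\star$ is unbiased on every target in the model.*

*(b) A $w$-stable estimator that is unbiased on $\mathcal G$ exists if and only if $w\ge1/\kappa_k$.*

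*(c) A pointwise estimator satisfies $\operatorname{pred}(F^k)-\operatorname{pred}(F)=\kappa_k\Delta_k$ if and only if, almost surely in $\xi$, $g_\xi=\mathbb I[s>1]$ holds $P_F$-almost everywhere.*

Part (c) supports the decision to threshold, since no other way of assigning correctness probabilities reaches the optimal slope. Part (b) shows what must change. ATC counts each flagged example as one error, while $T^\star$ counts it as $1/\kappa_k$ errors. This weight is $4/\pi$ for three classes and tends to $e^\gamma\approx1.781$. No smaller weight allows unbiased estimation on $\mathcal G$, whatever the score or intercept.

The score uses the raw logits and the distribution $F$, which can be learned on the source. Let $Z_1,\dots,Z_n$ be the largest wrong-class logits of $n$ labeled source examples. Define
$$\hat s(x)=\frac1n\sum_{i=1}^n\#\{j:x_j\ge Z_i\},$$
and let $\hat T$ be the estimator in (3) with $\hat s$ in place of $s$.

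**Proposition 1.** *For every $k\ge2$, every continuous $F$, and every source and target in the model,*
$$\mathbb E\,\big|\hat T-\operatorname{acc}(G)\big|\le\frac{52}{\sqrt n}+\frac1{\sqrt m}.$$

Thus accuracy is easy to estimate on the very domains where Theorem 1 applies. Theorem 2(a) also gives a sharp inequality for sums of random variables.

**Corollary 2.** *If $X_1,\dots,X_k$ are i.i.d. with mean zero and $k\ge2$, then*
$$\mathbb E\,|X_1+\dots+X_k|\ge2\kappa_k\,\mathbb E\max_jX_j.$$
*Equality holds for $X_j=U_j^{k-1}-1/k$ with $U_j$ uniform on $[0,1]$. The best constant valid for all $k$ is therefore $2e^{-\gamma}$.*

For $k=2$, this is the mean-zero case of the classical inequality $\mathbb E|X_1+X_2|\ge\mathbb E|X_1-X_2|$ (see Buja et al., 1994). Mattner (2003) finds the optimal constants when the right side is replaced by a multiple of $\mathbb E|X_1|$. We have not seen the inequality above for $k\ge3$. Proofs for this section are in Appendix B.

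## 5 Investigating the Worst-Case Bias Without Rescaling

We next ask how small the bias can be if the count is not rescaled. Let $q_k$ be the unique root in $(0,1)$ of
$$(k+1)q^{k-1}-(k-1)q^k=\frac{3k-1}{2k},\tag{4}$$
and define
$$\delta_k=2q_k^{k-1}-1,\qquad \sigma_k=\frac{k-1}{2}\Big(2^{-1/(k-1)}-1+\frac1k\Big).$$
Write $v_{(1)}\ge v_{(2)}$ for the two largest of $v_1,\dots,v_k$.

**Theorem 3.** *For every $k\ge2$, every $m\ge1$ and every known continuous $F$,*
$$\min_{T\text{ pointwise}}\ \sup_{G\in\mathcal G}|\operatorname{bias}(G)|=\delta_k,\qquad \min_{T\ 1\text{-stable}}\ \sup_{G\in\mathcal G}|\operatorname{bias}(G)|=\sigma_k.$$
*The first minimum is attained by the fraction of examples with $v_{(1)}+v_{(2)}>1+\delta_k$. The second is attained by the fraction with $v_{(1)}+v_{(2)}>1$, minus $\sigma_k$.*

*Both values are zero for $k=2$ and positive for $k\ge3$. As $k\to\infty$, we have $\sigma_k\to(1-\log2)/2$ and $\delta_k\to2\theta-1$, where $\theta\in(1/2,1)$ solves $\theta(2-\log\theta)=3/2$.*

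| Number of classes $k$ | 2 | 3 | 10 | 100 | 1000 | $\infty$ |
|---|---|---|---|---|---|---|
| Best slope $\kappa_k$ | 1 | 0.785 | 0.612 | 0.566 | 0.562 | 0.561 |
| Pointwise bias $\delta_k$ | 0 | 0.044 | 0.139 | 0.186 | 0.191 | 0.191 |
| $1$-stable bias $\sigma_k$ | 0 | 0.040 | 0.116 | 0.150 | 0.153 | 0.153 |

*Table 1: The constants in Theorems 1–3. The bound $\delta_k$ applies to ATC, AC, IM and GDE. The bound $\sigma_k$ also applies to DOC and COT. The rescaled estimator $T^\star$ has zero bias for every $k$.*

In both classes, an optimal method is again a thresholded count, here with a fixed threshold and not one matched to source accuracy. In particular, no nonlinear $1$-stable use of the target sample improves on a count with an intercept. The proof is in Appendix C.

## 6 Conclusion and Future Work

In the model with independent logits, a suitable score makes a thresholded count exact for two classes, and no score does so for three or more. The best slope is $\kappa_k$, the smallest worst-case bias on $\mathcal G$ is $\delta_k$, and one rescaling removes the bias.

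The lower bounds carry over to any larger family of shifts that contains our examples. The upper bounds rely on independence and on a fixed wrong-class distribution, and we have not tested the new score on trained networks. It remains open to treat correlated logits, and to find the exact minimax bias of $w$-stable estimators for $1<w<1/\kappa_k$.

# Appendix

## A Proofs from Section 3

Throughout, $N=k-1$ and $\operatorname{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. Since $F$ is continuous, the wrong-class values $u_j$ are i.i.d. uniform. The wrong-class values $v_j$ are therefore i.i.d. with density $\frac1Nv^{1/N-1}$ on $(0,1)$.

Let $\lambda$ be the measure on $(0,\infty)^N$ with density $\prod_i\frac1Nv_i^{1/N-1}$. Its restriction to the unit cube is the law of the wrong-class vector. Use coordinates $r=\sum_iv_i$ and $\omega=v/r$. The Jacobian $r^{N-1}$ cancels the factor $r^{1-N}$ in the density, so Dirichlet's integral gives
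$$\lambda(dr,d\omega)=\frac{\Gamma(1/N)^N}{N^N}\,dr\,\pi(d\omega)=\kappa_k\,dr\,\pi(d\omega).\tag{5}$$
Here $\pi$ is the Dirichlet$(1/N,\dots,1/N)$ probability distribution, which is a point mass when $N=1$.

**Lemma 1.** *For every $G$, we have $\mathbb P(s(x)\le1\mid y,x_y)=\kappa_k(1-v_y)$.*

*Proof.* The event is $\sum_{j\ne y}v_j\le1-v_y$. This region lies in the unit cube, so its probability equals its $\lambda$-measure. By (5), that measure is $\kappa_k(1-v_y)$. ∎

**Lemma 2.** *Every $w$-stable estimator satisfies $|\operatorname{pred}(G)-\operatorname{pred}(G')|\le w\operatorname{TV}(P_G,P_{G'})$.*

*Proof.* Use the same $\xi$ for both targets, and couple each of the $m$ pairs of inputs maximally and independently. The expected number of unequal pairs is $m\operatorname{TV}(P_G,P_{G'})$. Each unequal pair changes $T$ by at most $w/m$. ∎

*Proof of Theorem 1.* The distribution $F^k$ has $\ell(u)=ku^{k-1}$. By (1),
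$$\frac{dP_{F^k}}{dP_F}(x)=s(x).\tag{6}$$
The total variation distance is thus attained on the event $\{s\le1\}$. Lemma 1 gives
$$\operatorname{TV}(P_F,P_{F^k})=P_F(s\le1)-P_{F^k}(s\le1)=\kappa_k\Delta_k.\tag{7}$$
Both $P_G$ and $\operatorname{acc}(G)$ are affine in $G$. Hence
$$\operatorname{TV}(P_{G_p},P_{G_{p'}})=\eta|p-p'|\kappa_k\Delta_k=\kappa_k|\operatorname{acc}(G_p)-\operatorname{acc}(G_{p'})|,$$
and Lemma 2 proves the inequality.

With $a=1/(k-1)$, we have $\log\kappa_k=a^{-1}\log\Gamma(1+a)$. The function $\log\Gamma(1+a)$ is strictly convex, vanishes at $a=0$, and has derivative $-\gamma$ there. Its secant slope therefore decreases strictly to $-\gamma$ as $a\downarrow0$. Finally, $\kappa_2=\Gamma(2)=1$. ∎

*Proof of Corollary 1.* (a) The function $\bar T=\mathbb E_\xi T$ has oscillation at most $w$, so it is bounded. By (1),
$$\operatorname{pred}(F^\alpha)=\int\bar T\ \prod_{i=1}^m\Big(\frac\alpha k\sum_jF(x^i_j)^{\alpha-1}\Big)\,dP_F^{\otimes m}.$$
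By dominated convergence, the right side is holomorphic on $\operatorname{Re}\alpha>0$. So is $\operatorname{acc}(F^\alpha)=\alpha/(\alpha+k-1)$. If the two agree on an interval, they agree at $\alpha=1$ and $\alpha=k$. Theorem 1 with $\eta=1$ then forces $w\kappa_k\ge1$.

(b) Consider the bounded function $c(z)=\mathbb E[g_\xi(x)\mid x_y=z]-F(z)^{k-1}$. It does not depend on $G$, and $\operatorname{bias}(G)=\int c\,dG$. The family $\{\mathcal N(\mu,1):\mu\in I\}$ is complete, so unbiasedness on $I$ implies $c=0$ almost everywhere. The estimator is then unbiased at both $F$ and $F^k$. This contradicts Theorem 1 because $\kappa_k<1$. ∎

## B Proofs from Section 4

*Proof of Theorem 2.* Taking expectations in Lemma 1 gives (a).

For (b), the estimator $T^\star$ is unbiased and $(1/\kappa_k)$-stable. Conversely, Theorem 1 shows that unbiasedness at $F$ and $F^k$ requires $w\kappa_k\ge1$.

For (c), take $x\sim P_F$ independent of $\xi$. By (6) and (7),
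$$\operatorname{pred}(F^k)-\operatorname{pred}(F)=\mathbb E\big[g_\xi(x)(s(x)-1)\big]\le\mathbb E(s(x)-1)_+=\kappa_k\Delta_k.$$
Equality holds exactly when, almost surely, $g_\xi=1$ on $\{s>1\}$ and $g_\xi=0$ on $\{s<1\}$. The event $\{s=1\}$ is null, since $s$ is a sum of independent variables with densities. ∎

*Proof of Proposition 1.* We first bound the probability that $\mathbb I[\hat s(x)\le1]\ne\mathbb I[s(x)\le1]$ for one target example $(x,y)$.

Each $Z_i$ has distribution function $F^{k-1}$. Given $(x,y)$, the counts $K_i=\#\{j:x_j\ge Z_i\}$ are therefore i.i.d. with mean $s(x)$. The true class contributes at most one to $K_i$, so
$$\mathbb E[K_i^2\mid x,y]\le2+2Q(v),\qquad\text{where } Q(v)=\sum_{j,l\ne y}\min(v_j,v_l).$$
By Chebyshev's inequality, the conditional probability that the indicators differ is at most
$$\min\Big\{1,\ \frac{2+2Q(v)}{n\,(s(x)-1)^2}\Big\}.\tag{8}$$
Separating diagonal from off-diagonal terms gives
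$$\mathbb EQ(v)=\frac N{N+1}+\frac{2N(N-1)}{(N+1)(N+2)}\le3.$$
In the coordinates of (5), we have $Q(v)=rQ(\omega)$ and $s(x)=r+v_y$. The law of the wrong-class vector equals $\lambda$ on $\{r\le1\}$, so
$$\frac{\kappa_k}2\int Q\,d\pi=\mathbb E\big[Q(v)\,\mathbb I[r\le1]\big]\le3.\tag{9}$$

We split the expectation of (8) at $r=2$. On $\{r>2\}$ we have $s(x)-1>1$, so this event contributes at most $8/n$. On $\{r\le2\}$, we bound the law of the wrong-class vector by $\lambda$ and use $\int_{\mathbb R}\min(1,a^2/t^2)\,dt=4a$. For each value of $v_y$, the contribution is at most
$$\kappa_k\int\!\!\int_{\mathbb R}\min\Big\{1,\frac{2+4Q(\omega)}{nt^2}\Big\}dt\,\pi(d\omega)=\frac{4\kappa_k}{\sqrt n}\int\sqrt{2+4Q}\,d\pi\le\frac{4\sqrt{26}}{\sqrt n}.$$
The last step uses Jensen's inequality, (9) and $\kappa_k\le1$.

The indicators thus differ with probability at most $29/\sqrt n$. Since $1/\kappa_k<e^\gamma<1.79$, we obtain $\mathbb E|\hat T-T^\star|\le52/\sqrt n$. The estimator $T^\star$ is unbiased, with standard deviation at most $1/(2\kappa_k\sqrt m)\le1/\sqrt m$. The triangle inequality completes the proof. ∎

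*Proof of Corollary 2.* Write $X_j=\varphi(U_j)$, where $\varphi$ is the quantile function and the $U_j$ are independent uniforms. Then $\mathbb E\max_jX_j=k\,\mathbb E[\varphi(U_1)U_1^{k-1}]$.

Let $S=\sum_jX_j$ and $E=\{\sum_jU_j^{k-1}>1\}$. Lemma 1 gives $\mathbb P(E\mid U_1)=1-\kappa_k+\kappa_kU_1^{k-1}$. Since the $X_j$ have mean zero,
$$\tfrac12\mathbb E|S|=\mathbb ES_+\ge\mathbb E\big[S\,\mathbb I[E]\big]=k\,\mathbb E\big[\varphi(U_1)(1-\kappa_k+\kappa_kU_1^{k-1})\big]=\kappa_k\,\mathbb E\max_jX_j.$$
If $\varphi(u)=u^{k-1}-1/k$, then $E=\{S>0\}$ and equality holds. ∎

## C Proofs from Section 5

For $q\in(0,1)$, let $F_q\in\mathcal G$ be the distribution with $\ell(u)=\mathbb I[u>q]/(1-q)$. Define
$$M_q(x)=\#\{j:u_j>q\},\qquad A(q)=k(1-q),\qquad D(q)=2-2q^k-A(q)-\frac1k.$$
By (1) and direct integration,
$$\frac{dP_{F_q}}{dP_F}=\frac{M_q}{A(q)},\qquad\operatorname{acc}(F_q)=\frac{1-q^k}{A(q)}.\tag{10}$$

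**Lemma 3.** *Every pointwise estimator satisfies*
$$\operatorname{bias}(F)-A(q)\operatorname{bias}(F_q)\ge D(q).$$
*Equality holds if $g_\xi=1$ on $\{M_q\ge2\}$ and $g_\xi=0$ on $\{M_q=0\}$.*

*Proof.* Under $P_F$, the count $M_q$ has mean $A(q)$ and vanishes with probability $q^k$. By (10),
$$A(q)\operatorname{pred}(F_q)-\operatorname{pred}(F)=\mathbb E\big[g_\xi(x)(M_q-1)\big]\le\mathbb E(M_q-1)_+=A(q)-1+q^k,$$
with equality under the stated condition. Subtract this from $A(q)\operatorname{acc}(F_q)-\operatorname{acc}(F)=1-q^k-1/k$. ∎

**Lemma 4.** *Suppose that $\theta=q^{k-1}\ge1/2$. For every $G\in\mathcal G$, the pointwise estimator with $g=\mathbb I[v_{(1)}+v_{(2)}>2\theta]$ satisfies*
$$1-2\theta\le\operatorname{bias}(G)\le D(q)-A(q)(2\theta-1).$$

*Proof.* Let $W_1\ge W_2$ be the two largest wrong-class values $v_j$, with $W_2=0$ if $k=2$. The variable $W_1$ is uniform on $[0,1]$. Given $v_y=t$, we have $v_{(1)}+v_{(2)}=W_1+\max(t,W_2)$. Since $2\theta-t\ge0$, we also have $\mathbb P(W_1+t>2\theta)=(t-(2\theta-1))_+$. The conditional bias is therefore
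$$b(t):=\mathbb E[g\mid v_y=t]-t=-\min(t,2\theta-1)+\mathbb P\big(W_1+t\le2\theta<W_1+W_2\big).$$
Both terms are nonincreasing in $t$.

For $t\ge\theta$ the last event is empty, because $W_1\le\theta$ implies $W_1+W_2\le2\theta$. Also $t\ge\theta\ge2\theta-1$. So $b=1-2\theta$ on $[\theta,1]$, and $b\ge1-2\theta$ everywhere. This proves the lower bound and shows that $\operatorname{bias}(F_q)=1-2\theta$.

For the upper bound, $b$ is nonincreasing and $\ell$ is nondecreasing. Chebyshev's integral inequality gives
$$\operatorname{bias}(G)=\int_0^1b(u^{k-1})\ell(u)\,du\le\int_0^1b(u^{k-1})\,du=\operatorname{bias}(F).$$
The rule $g$ meets the equality condition of Lemma 3, so $\operatorname{bias}(F)=D(q)+A(q)(1-2\theta)$. ∎

*Proof of Theorem 3.* **The constants.** Let $\bar q=2^{-1/(k-1)}$. Bernoulli's inequality gives $(1+\frac1{k-1})^{k-1}\ge2$. Hence $\bar q\ge1-1/k$ and $A(\bar q)\le1$, with equality only for $k=2$. Since $2\bar q^k=\bar q$,
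$$D(\bar q)=\Big(1-\frac1k\Big)\big(1-A(\bar q)\big)=2\sigma_k.\tag{11}$$
Thus $\sigma_2=0$, and $\sigma_k>0$ for $k\ge3$.

Let $h(q)$ be the left side of (4). We have $h(0)=0$, $h(1)=2$ and $h'(q)=(k-1)q^{k-2}(k+1-kq)>0$ on $(0,1)$, so $q_k$ exists and is unique. Expanding gives
$$(2q^{k-1}-1)\big(1+A(q)\big)-D(q)=2h(q)-3+\frac1k.\tag{12}$$
The right side of (12) vanishes at $q_k$, so
$$D(q_k)=\delta_k\big(1+A(q_k)\big).\tag{13}$$
At $\bar q$, the left side of (12) equals $-2\sigma_k\le0$. Therefore $q_k\ge\bar q$ and $\delta_k\ge0$, with equality only for $k=2$.

**Pointwise estimators.** Lemma 3 at $q=q_k$, together with (13), shows that
$$\max\{|\operatorname{bias}(F)|,\,|\operatorname{bias}(F_{q_k})|\}\ge\delta_k.$$
Conversely, Lemma 4 applies at $q=q_k$ with $2\theta=1+\delta_k$. By (13), its rule has bias in $[-\delta_k,\delta_k]$ throughout $\mathcal G$.

**Stable estimators.** By Lemma 4 at $q=\bar q$ and (11), the rule $\mathbb I[v_{(1)}+v_{(2)}>1]$ has bias in $[0,2\sigma_k]$. Subtracting $\sigma_k$ gives a $1$-stable estimator with absolute bias at most $\sigma_k$.

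For the converse, write $A=A(\bar q)\le1$. For $r\in(\bar q,1)$, let $J_r=AF_{\bar q}+(1-A)F_r\in\mathcal G$. By (10),
$$\frac{dP_{J_r}}{dP_F}=M_{\bar q}+\frac{1-A}{A(r)}M_r.$$
Since $M_r\le M_{\bar q}$, this density is zero when $M_{\bar q}=0$. Otherwise it is at least one. Hence $\operatorname{TV}(P_F,P_{J_r})=P_F(M_{\bar q}=0)=\bar q^k$, and Lemma 2 gives
$$\operatorname{bias}(F)-\operatorname{bias}(J_r)\ge\operatorname{acc}(J_r)-\frac1k-\bar q^k.$$
As $r\uparrow1$, we have $\operatorname{acc}(J_r)\to(1-\bar q^k)+(1-A)$, so the right side tends to $D(\bar q)=2\sigma_k$. The worst-case absolute bias is therefore at least $\sigma_k$.

**The limits.** We have $(k-1)(1-\theta^{1/(k-1)})\to-\log\theta$ uniformly on $[1/2,1]$. Taking $\theta=1/2$ gives $\sigma_k\to(1-\log2)/2$. In terms of $\theta=q^{k-1}$, equation (4) reads
$$\theta\Big(2+(k-1)\big(1-\theta^{1/(k-1)}\big)\Big)=\frac32-\frac1{2k}.$$
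Its left side converges uniformly on $[1/2,1]$ to the strictly increasing function $\theta(2-\log\theta)$. The roots $q_k^{k-1}\in[1/2,1]$ therefore converge to the solution of $\theta(2-\log\theta)=3/2$. ∎
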